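# How many sub-clusters does generalized discriminant analysis need on undersampled problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Janardan, Park and Park approximate generalized discriminant analysis by splitting each class into $s$ sub-clusters and keeping only their centroids. We ask how well the best sub-clustering can do, as measured by their criterion $F_1$ on the full data. Consider two classes of $n$ affinely independent points whose radius is at most a constant times the smallest positive singular value of the centered data. We prove that the worst-case value is $\Theta(n^{1/s})$ for fixed $s$, and $\Theta((\ln(n/s)/s)^2)$ for $\ln n\le s\le n/16$. Thus $\Theta(\log n)$ sub-clusters are necessary and sufficient for any fixed accuracy, with no restriction on the largest singular value.

In contrast, optimal K-Means sub-clusters can give $F_1\ge n/(8s)$, and selecting data points can require $\Omega(n)$ of them. For regularized discriminant analysis we obtain a relative error bound for arbitrary two-class data.

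**Keywords:** Clustering, coresets, dimension reduction, linear discriminant analysis, undersampled problems.

## 1 Introduction

When the data dimension exceeds the sample size, the scatter matrices of discriminant analysis are singular. Ye, Janardan, Park and Park [14] handle this case with a criterion $F_1$, which they minimize by the generalized singular value decomposition (GSVD). Their *approximation algorithm* first replaces each class by the centroids of $s$ K-Means sub-clusters. They report that six to ten sub-clusters work well on text, but give no guarantee. How many sub-clusters are needed if they are chosen as well as possible?

The closest guarantees concern coresets, which select and reweight points [7]. For ridge regression, Kacham and Woodruff [12] show that the optimal coreset size is $\Theta(\mathrm{sd}_\lambda/\epsilon)$, where $\mathrm{sd}_\lambda$ is the statistical dimension. On undersampled data, $\mathrm{sd}_\lambda$ can be proportional to the sample size.

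Replacing points by centroids has been studied under the name of covariance loss [6, 11]. For data in the unit ball, the optimal Frobenius error with $s$ parts has order $1/\sqrt{\log s}$, so preserving the whole covariance matrix is expensive. The choice of groups for regression from aggregates is studied in [1], and two-stage discriminant methods are analyzed in [13]. Grouping the unknowns of a linear system adaptively appears in [3]. To our knowledge, none of this work determines the number of sub-clusters needed for $F_1$.

The difficulty is as follows. The approximate solution is an orthogonal projection of the exact one, and standard randomized rounding makes the two close in Euclidean norm. However, $F_1$ weights the error by the within-class scatter matrix, whose positive eigenvalues can differ by a factor of order $n$. That argument therefore calls for roughly $\sqrt n$ sub-clusters. We avoid the loss by prescribing the sizes of the sub-clusters and the order of their coefficients. An exchange argument then controls the error at every data point.

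Our contributions are:

1. Upper bounds on $F_1$ for the algorithm of [14], changing only the choice of sub-clusters. With more than two classes, we use one sub-clustering per discriminant direction.
2. Lower bounds of the same order, for every fixed $s$ and for $\ln n\le s\le n/16$.
3. A relative error bound for the regularized problem that does not involve the statistical dimension.
4. Exponential separations from K-Means and from point selection.

Section 2 reviews the two algorithms. Sections 3 and 4 prove the upper and lower bounds. Section 5 compares methods, and Section 6 concludes.

## 2 The exact and approximation algorithms

Let $a_1,\dots,a_N\in\mathbb R^m$ be affinely independent. They are divided into $k\ge2$ classes $\pi_1,\dots,\pi_k$, each of size at most $n$, with centroids $c^{(j)}$ and global centroid $c$. The matrix $H_w$ has columns $a_i-c^{(j)}$ for $i\in\pi_j$, and $H_b$ has columns $\sqrt{|\pi_j|}\,(c^{(j)}-c)$. With $S_w=H_wH_w^T$ and $S_b=H_bH_b^T$, the criterion of [14] is

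$$F_1(G)=\operatorname{trace}\big((G^TS_bG)^+G^TS_wG\big),\qquad \operatorname{rank}(G^TH_b)=k-1 .$$

Let $R$ be the largest column norm of $H_w$, let $\sigma^2$ be the smallest positive eigenvalue of $S_w+S_b$, and put

$$\kappa=\max\{1,R^2/\sigma^2\}.$$

For example, unit document vectors whose Gram matrix is at least $\theta I$ have $\kappa\le4/\theta$. The largest eigenvalue of $S_w$ may still have order $nR^2$.

Write $S_b=HH^T$, where $H$ has $k-1$ columns. Call $\alpha\in\mathbb R^N$ *centered* if it sums to zero on each class. The matrix $[H,H_w]$ has rank $N-1$, and its kernel consists of the pairs $(0,\alpha)$ with $\alpha$ constant on each class. Hence

$$\|Ht+H_w\alpha\|^2\ge\sigma^2(\|t\|^2+\|\alpha\|^2)\quad\text{for centered }\alpha. \tag{1}$$

As in the standard GSVD implementation [10], solutions are taken in the span of the columns of the two input matrices. Up to a change of basis, which does not affect $F_1$, the exact algorithm returns the minimum-norm solution $W$ of

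$$H^TW=I,\qquad H_w^TW=0 .$$

Thus $F_1(W)=0$, and each column of $W$ has norm at most $1/\sigma$.

An *$s$-sub-clustering* partitions each class into at most $s$ sets. For each such set $P\subset\pi_j$, with centroid $c_P$, the matrix $\tilde H_w$ has a column $\sqrt{|P|}\,(c_P-c^{(j)})$. The approximation algorithm returns the minimum-norm solution $\tilde W$ of $H^T\tilde W=I$, $\tilde H_w^T\tilde W=0$. On the full data,

$$F_1(\tilde W)=\|H_w^T\tilde W\|_F^2 .$$

Fix a column $w$ of $W$ and the corresponding column $\tilde w$ of $\tilde W$. Let $B=(I-HH^+)H_w$, with columns $b_i$. Write $(I-HH^+)w=Bx$ with $x$ centered, and let $\omega=\|w\|$. Then

$$\|b_i\|\le R,\qquad B\mathbf 1_{\pi_j}=0,\qquad \|B\alpha\|\ge\sigma\|\alpha\|\ \text{ for centered }\alpha,\qquad \|Bx\|\le\omega . \tag{2}$$

Define

$$f(\alpha)=\|B(x-\alpha)\|^2,\qquad r(\alpha)=B^TB(x-\alpha)=-\tfrac12\nabla f(\alpha).$$

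**Lemma 2.1** *Let $V$ be the space of vectors that are constant on each sub-cluster. A vector $\alpha\in V$ minimizes $f$ on $V$ if and only if $r(\alpha)$ sums to zero on each sub-cluster. In that case $w-\tilde w=B(x-\alpha)$ and $H_w^T\tilde w=-r(\alpha)$.*

**Proof** The first assertion is the normal equation. The vector $\tilde w$ is the orthogonal projection of $w$ onto $\operatorname{range}[H,\tilde H_w]$. Since $\operatorname{range}\tilde H_w=H_wV$, this space is the orthogonal sum of $\operatorname{range}H$ and $BV$. Therefore $w-\tilde w=B(x-\alpha)$. Now use $H_w^Tw=0$ and $H_w^TB=B^TB$. ∎

We call this vector $r=r(\alpha)$ the *residual* of the sub-clustering. We may take $\alpha$ centered. Since $B\alpha$ is a projection of $Bx$,

$$\|\alpha\|\le\omega/\sigma,\qquad |r_i|\le R\omega . \tag{3}$$

## 3 Sub-clusters of prescribed sizes

The two theorems of this section use only (2). We exclude the trivial case $R=0$. Constants $C$ depend at most on $k$.

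### 3.1 An exchange lemma

For each class, prescribe positive integers $n_1,\dots,n_p$ whose sum is the class size. Let $\mathcal Q$ be the set of vectors $\alpha$ for which every class can be partitioned into *blocks* $P_1,\dots,P_p$ with

$$|P_j|=n_j,\qquad \alpha=v_j\text{ on }P_j,\qquad v_1\ge\dots\ge v_p .$$

Both the blocks and the values are free. The set $\mathcal Q$ is closed and invariant under adding a constant on a class. By (2), $f$ attains its minimum on $\mathcal Q$ at a centered vector.

**Lemma 3.1** *Let $\alpha$ minimize $f$ on $\mathcal Q$. Then $r=r(\alpha)$ sums to zero on every block, so it is the residual of the sub-clustering into blocks. Moreover, for $i\in P_j$,*

$$-2R^2(v_j-v_{j+1})\le r_i\le 2R^2(v_{j-1}-v_j), \tag{4}$$

*where each inequality applies when the neighboring block exists.*

**Proof** Let $U$ be a level set of $\alpha$ within a class. For small $|t|$ we have $\alpha+t\mathbf 1_U\in\mathcal Q$, so $\sum_Ur_i=0$.

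Suppose $U$ consists of several blocks, the first of size $\ell$. For every $\ell$-subset $T\subset U$ and small $t>0$, we have $\alpha+t\mathbf 1_T\in\mathcal Q$. Thus $\sum_Tr_i\le0$. These sums average to zero, so they all vanish. Since $0<\ell<|U|$, it follows that $r=0$ on $U$. This proves the first assertion.

Now let $i\in P_j$ and $\Delta=v_{j-1}-v_j$. If $\Delta=0$, then $r_i=0$. Otherwise choose $l\in P_{j-1}$ with $r_l\le0$. Exchanging $\alpha_i$ and $\alpha_l$ keeps $\alpha$ in $\mathcal Q$, and changes $f$ by

$$-2\Delta(r_i-r_l)+\Delta^2\|b_i-b_l\|^2\ge0 .$$

Hence $r_i\le2R^2\Delta$. The lower bound is symmetric. ∎

### 3.2 Few sub-clusters

Here the prescribed sizes depend only on $s$ and the class size.

**Theorem 3.1** *For every $s\ge1$, some $s$-sub-clustering has*

$$\|r\|^2\le C\kappa^2\,n^{1/s}\,\sigma^2\omega^2 .$$

**Proof** A class with one point contributes nothing. For a class of size $\nu\ge2$, put $p=\min\{s,\lfloor\log_2\nu\rfloor\}$ and $\gamma=\nu^{1/p}$. Then $2\le\gamma\le4n^{1/s}$. Define

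$$m_j=\min\{\gamma^{2j},\gamma^{2(p+1-j)},\nu\},\qquad 0\le j\le p+1 .$$

Summing geometric series gives $\nu\le\sum_{j=1}^pm_j\le3\nu$. Since $p\le\nu/2$, we also have $\sum_{j=1}^p\lceil m_j/6\rceil\le\nu$. We can therefore choose integers $n_j$ with sum $\nu$ and $m_j/6\le n_j\le2m_j$.

The first and second differences of $\log_\gamma m_j$ have absolute value at most $2$. Consequently,

$$m_j\le\gamma\sqrt{m_gm_h}\quad\text{for distinct }g,h\in\{j-1,j,j+1\}. \tag{5}$$

Apply Lemma 3.1 to a centered minimizer, using these sizes in all classes. In each class set $v_0=v_1+\omega/(2R)$ and $v_{p+1}=v_p-\omega/(2R)$. By (3), both inequalities in (4) now hold for every block.

Numbers $r_i\in[-y,z]$ with mean zero have mean square at most $yz$, as one sees by averaging $(z-r_i)(r_i+y)\ge0$. This is the Bhatia–Davis inequality [4]. Together with (5), it gives

$$\begin{aligned}\sum_{i\in P_j}r_i^2&\le4R^4n_j(v_{j-1}-v_j)(v_j-v_{j+1})\\ &\le8R^4m_j\big(|v_{j-1}v_j|+|v_jv_{j+1}|+|v_{j-1}v_{j+1}|\big)\\ &\le8R^4\gamma\sum_{|h-j|\le1}m_hv_h^2 .\end{aligned}$$

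Let $\alpha_\pi$ be the restriction of $\alpha$ to the class. Since $m_0=m_{p+1}=1$,

$$\sum_{h=0}^{p+1}m_hv_h^2\le10\|\alpha_\pi\|^2+\omega^2/R^2 .$$

Summing over blocks and classes and using (3), we obtain

$$\|r\|^2\le96\,n^{1/s}(10\kappa^2+k\kappa)\,\sigma^2\omega^2 .\qquad∎$$

### 3.3 Many sub-clusters

For larger $s$ we adapt the sizes to $x$, using bisection in the manner of Birman and Solomyak [5]. For an interval of integers $I=(a,a+\ell]$, write $I^*=(a-\ell,a+2\ell]$. Let $\operatorname{osc}(I^*)$ be the difference between the largest and smallest values of $x$ on $I^*$.

**Lemma 3.2** *Let $x_1\ge\dots\ge x_\nu$, and let $u\ge4$ be a power of two. There is a partition of $\{1,\dots,\nu\}$ into at most $26u\log_2(2+\nu/u)$ intervals such that $I^*\subset\{1,\dots,\nu\}$ whenever $|I|>1$, and*

$$\sum_{|I|>1}|I|\operatorname{osc}(I^*)^2\le384\,\|x\|^2/u^2 .$$

**Proof** We cover the indices up to $\lceil\nu/2\rceil$ and treat the other half symmetrically. Trimming intervals at the midpoint preserves all the bounds.

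Make the first $u$ indices singletons. For each $t=u,2u,4u,\dots$ with $t<\lceil\nu/2\rceil$, cut $(t,2t]$ into $u$ equal intervals, and keep those that meet the first half. Their enlargements lie in $[t/2,3\nu/4]$. By monotonicity, $x_i\ge-2\|x\|/\sqrt\nu$ for $i\le3\nu/4$. So the oscillation of $x$ on $[t/2,3\nu/4]$ is at most

$$V_t=\max\{x_{t/2},0\}+2\|x\|/\sqrt\nu .$$

We have $(t/4)\max\{x_{t/2},0\}^2\le\sum_{t/4<i\le t/2}x_i^2$ and $\sum_tt\le\nu$. Hence $\sum_ttV_t^2\le16\|x\|^2$.

For each $t$, repeatedly bisect every non-singleton interval with $|I|\operatorname{osc}(I^*)^2>tV_t^2/u^3$. An interval bisected at depth $d$ has $\operatorname{osc}(I^*)>2^{d/2}V_t/u$. The enlargements at one depth overlap at most three times, so their oscillations sum to at most $3V_t$. The number of bisections is therefore at most $\sum_{d\ge0}3u2^{-d/2}\le11u$.

Thus each $t$ yields at most $12u$ intervals, which contribute at most $12tV_t^2/u^2$ in total. Summing over $t$ and over both halves proves the lemma. ∎

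**Theorem 3.2** *If $\ln n\le s\le n/2$, some $s$-sub-clustering has*

$$\|r\|^2\le C\kappa^3\left(\frac{\ln(n/s)}{s}\right)^2\sigma^2\omega^2 .$$

**Proof** Put $u_0=c_0s/\ln(n/s)$. For a sufficiently small absolute constant $c_0$, every $u\le u_0$ satisfies $78u\log_2(2+n/u)\le s$. If $u_0<4$, the claim follows from Theorem 3.1, because $n^{1/s}\le e$. Otherwise let $u$ be the largest power of two not exceeding $u_0$.

In each class, sort $x$ and apply Lemma 3.2. Let $D$ be the sum of $|I|\operatorname{osc}(I^*)^2$ over the non-singleton intervals of all classes. Then $D\le384\,\omega^2/(\sigma u)^2$.

Round each $x_i$, independently and without bias, to the largest or smallest value of $x$ on its interval. The resulting vector $\alpha'$ satisfies

$$\mathbb E f(\alpha')=\sum_i\|b_i\|^2\operatorname{Var}(\alpha_i')\le R^2D .$$

Fix an outcome with $f(\alpha')\le R^2D$.

In a class with $q$ intervals, $\alpha'$ takes at most $2q$ values. Cut the list of ranks at the end of each interval, and also wherever the sorted vector $\alpha'$ changes value. This prescribes at most $3q\le s$ block sizes, and $\alpha'\in\mathcal Q$. A centered minimizer $\alpha$ on $\mathcal Q$ therefore satisfies

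$$\|\alpha-x\|^2\le f(\alpha)/\sigma^2\le\kappa D. \tag{6}$$

Fix a class and list the entries of $\alpha$ block by block, as $y_1\ge\dots\ge y_\nu$. Let $d$ be $y$ minus the sorted vector $x$. By the rearrangement inequality, $\|d\|$ is at most the norm of $\alpha-x$ on that class. Let $(Md)_i$ be the largest average of $|d|$ over an interval containing $i$. The Hardy–Littlewood maximal inequality [9] states that $\|Md\|\le C\|d\|$ with an absolute constant.

Index the residuals by these ranks. If $\{i\}$ is one of the intervals, it is also a block, so $r_i=0$. Otherwise $i\in I=(a,a+\ell]$ with $\ell>1$, and the block of $i$ lies inside $I$. By (4),

$$|r_i|\le2R^2(y_a-y_{a+\ell+1}).$$

The value $y_a$ is at most the average of $y$ on the left third of $I^*$. The value $y_{a+\ell+1}$ is at least the average on the right third. Hence

$$|r_i|\le2R^2\big(\operatorname{osc}(I^*)+3(Md)_i\big).$$

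Squaring, summing and using (6) gives $\|r\|^2\le CR^4\kappa D\le C\kappa^3\sigma^2\omega^2/u^2$. ∎

### 3.4 Consequences for discriminant analysis

**Corollary 3.1** *For two classes, some $s$-sub-clustering has $F_1(\tilde W)\le C\kappa^2n^{1/s}$. If $\ln n\le s\le n/2$, some $s$-sub-clustering has $F_1(\tilde W)\le C\kappa^3(\ln(n/s)/s)^2$. For $k$ classes, the same bounds hold for a matrix $G$ assembled from $k-1$ runs, each with its own $s$-sub-clustering.*

**Proof** Apply the theorems to each column of $W$, using $\sigma\omega\le1$. Take column $l$ of $G$ from run $l$. Then $H^TG=I$, so $F_1(G)$ is the sum of the squared residual norms. ∎

Regularization in the sense of [8] removes the need for independence and for a lower bound on $\sigma$. For $\lambda>0$, put

$$F^\lambda(g)=\frac{g^T(S_w+\lambda I)g}{g^TS_bg}.$$

Let $\tilde g$ minimize the same ratio with $\tilde H_w\tilde H_w^T$ in place of $S_w$.

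**Corollary 3.2** *Consider any two classes of at most $n$ points with distinct centroids, in any dimension. If $\ln n\le s\le n/2$, some $s$-sub-clustering has*

$$F^\lambda(\tilde g)\le\left[1+C\Big(1+\frac{R^2}{\lambda}\Big)^3\Big(\frac{\ln(n/s)}s\Big)^2\right]\min_gF^\lambda(g).$$

**Proof** Let $\Gamma$ be the projector onto centered vectors, and let $\Phi$ be the projector that averages over sub-clusters. Append the rows $\sqrt\lambda\,\Gamma$ to $H_w$, and append zeros to $H$. Then (2) holds with $R^2+\lambda$ and $\lambda$ in place of $R^2$ and $\sigma^2$.

For a given first block $g$, the minimum-norm second block is $-H_w^Tg/\sqrt\lambda$ in the exact problem and $-\Phi H_w^Tg/\sqrt\lambda$ in the approximate problem. Also $H_w\Phi H_w^T=\tilde H_w\tilde H_w^T$. Thus the first blocks of $w$ and $\tilde w$ are the minimizers $g$ and $\tilde g$, normalized by $H^Tg=H^T\tilde g=1$. Moreover, $\lambda\omega^2=\min F^\lambda$.

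Write $w-\tilde w=(z,y)$. By Lemma 2.1 and (2),

$$r=H_w^Tz+\sqrt\lambda\,\Gamma y,\qquad \lambda(\|z\|^2+\|y\|^2)\le\|r\|^2,$$

where $H_w$ is the original matrix. Since $g$ minimizes a quadratic form on the hyperplane $H^Tg=1$,

$$F^\lambda(\tilde g)-F^\lambda(g)=\|H_w^Tz\|^2+\lambda\|z\|^2\le4\|r\|^2 .$$

Theorem 3.2 completes the proof. ∎

### 3.5 Finding the sub-clusters

Global minimization over $\mathcal Q$ is unnecessary. Define a *move* within a class as follows. Optionally exchange two entries of $\alpha$. Then choose $j<p$ and add the best constant $t\ge0$ to the $n_1+\dots+n_j$ largest entries, breaking ties in favor of larger residuals. Moves preserve $\mathcal Q$, and there are polynomially many of them.

**Algorithm 1: Exchange algorithm with tolerance $\zeta$**

1. Start from $\alpha=0$ for Theorem 3.1, or from $\alpha'$ for Theorem 3.2.
2. Minimize $f$ over nonincreasing values on the current blocks. This is a convex quadratic program.
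3. If a move lowers $f$ by more than $\zeta$, make it and return to Step 2.
4. Output the level sets of $\alpha$ within each class.

**Proposition 3.1** *With $\zeta=\omega^2/\mathrm{poly}(N,\kappa)$, Algorithm 1 attains the bounds of Theorems 3.1 and 3.2 in $\mathrm{poly}(N,\kappa)$ rounds.*

**Proof** The initial value of $f$ is at most $C\kappa\omega^2$, which bounds the number of rounds. At termination, Step 2 ensures that $r$ sums to zero on each level set.

Put $\rho=nR\sqrt\zeta$. Raising a set $T$ with positive residual sum gains at least $(\sum_Tr_i)^2/(nR)^2$. On a level set made of several blocks, the largest $\ell$ residuals therefore sum to at most $\rho$, where $\ell$ is the size of its first block. The partial sums of the sorted residuals are concave and vanish at both ends. Hence $|r_i|\le n\rho$ on that set.

Next, let $i$ and $l$ lie in consecutive level sets, with $\alpha_l-\alpha_i=\Delta>0$. Suppose $z=r_i-r_l-2R^2\Delta>0$. Exchanging them gains at least $2\Delta z$. Afterwards, the entries above the lower level have residual sum at least $z-2nR^2\Delta$. Thus $2\Delta z\le\zeta$ and $z\le\rho+2nR^2\Delta$. It follows that $z^2\le\rho z+\rho^2$, so $z\le2\rho$.

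Hence (4) holds up to $2\rho$ on all remaining blocks. Both proofs now apply with an additional error $O(N(n^2\rho^2+\rho R\omega))$. For a suitable $\zeta$ of the stated form, this is at most $\sigma^2\omega^2/n^2$, which is absorbed in the bounds. ∎

## 4 Lower bounds

Fix $\kappa\ge48$. Consider all affinely independent two-class data sets with $n$ points per class and $R^2\le\kappa\sigma^2$. Define

$$\mathcal E(n,s)=\sup_{\text{data}}\ \min_{s\text{-sub-clusterings}}F_1(\tilde W).$$

From now on, $\Gamma=I-\mathbf 1\mathbf 1^T/n$, and $c$ denotes a positive absolute constant.

**Lemma 4.1** *Let $B_1$ have $n$ columns, each of squared norm at most $8$, with $B_1\mathbf 1=0$ and $B_1^TB_1\succeq\Gamma$. Let $x$ be centered, with $\|B_1x\|\le1$. There is an admissible data set on which every sub-clustering has*

$$F_1(\tilde W)=\|B_1^TB_1(x-\alpha)\|^2,$$

*where $\alpha$ minimizes $\|B_1(x-\alpha)\|$ among vectors constant on the sub-clusters of the first class.*

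**Proof** Put $B=\operatorname{diag}(B_1,\Gamma)$ and extend $x$ by zeros. Let $h$ be a unit vector in one new coordinate. Place the class centroids at $\pm h/\sqrt{2n}$, and set $H_w=B-hx^TB^TB$.

Then $H=h$, $w=h+Bx$ and $R^2\le16$. For centered $\alpha$,

$$\|th+H_w\alpha\|^2=\|B\alpha\|^2+(t-\langle Bx,B\alpha\rangle)^2\ge\tfrac13(t^2+\|\alpha\|^2).$$

So the points are affinely independent and $\sigma^2\ge1/3$. Apply Lemma 2.1. The second class has zero residual. ∎

### 4.1 Two families of examples

**Theorem 4.1** *If $n\ge16s$, then $\mathcal E(n,s)\ge c\min\{1,\ln(n/s)/s\}^2$.*

**Proof** Let $\xi_i=(i+s)^{-1/2}$ for $1\le i\le n$, and put $\Lambda=\|\xi\|^2$. Then

$$\Lambda\ge\ln\big(1+n/(2s)\big)\ge\max\{2,\tfrac34\ln(n/s)\}.$$

Take $B_1=\Gamma$ and $x=\Gamma\xi/\sqrt\Lambda$. Then $\Lambda F_1$ is the sum of the squared deviations of $\xi$ from its sub-cluster means.

Let $\delta=\min\{1/2,\Lambda/(20s)\}$. For a given mean $v$, the condition $|\xi_i-v|\le\delta\xi_i$ confines $i+s$ to an interval whose endpoints have ratio $((1+\delta)/(1-\delta))^2$. The sum of $\xi_i^2$ over these indices is at most

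$$\frac1s+2\ln\frac{1+\delta}{1-\delta}\le\frac1s+5\delta .$$

All the means together account for at most $1+5s\delta\le3\Lambda/4$. The remaining indices give $F_1\ge\delta^2/4$. ∎

**Theorem 4.2** *Let $n\ge16s$, $s\le\ln n$ and $\beta=n^{1/s}$. Then*

$$\mathcal E(n,s)\ge\frac{c\,\beta}{\min\{s,\ln\beta\}^2}.$$

**Proof** Suppose first that $J,L,Q,\mu$ are positive integers with

$$J\text{ even},\qquad \mu\le J,\qquad \mu Q\ge16J(L+1),\qquad Q^{J-1}\le n. \tag{7}$$

For each $j=1,\dots,J/2$ and each sign $\varepsilon$, choose a group $g$ of $t_j=LQ^{2j-2}$ indices. The groups can be taken disjoint, because their total size is at most $4LQ^{J-2}\le n/2$. Let $U$ have the orthonormal columns $u_g=\varepsilon\mathbf 1_g/\sqrt{t_j}$. Set

$$B_1=\begin{bmatrix}I\\ \sqrt L\,U^T\end{bmatrix}\Gamma,\qquad x=\eta\sum_gu_g,\qquad \eta=\frac1{\sqrt{J(L+1)}} .$$

Then $x$ is centered, $\|B_1x\|=1$, and Lemma 4.1 applies.

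Fix a sub-clustering. Its centered minimizer $\alpha$ takes at most $s$ values and has $\|\alpha\|\le1$. The residual is $\Gamma z$, where $z=(I+LUU^T)(x-\alpha)$. Since $\|U^T\mathbf 1\|^2\le n/2$,

$$F_1=\|z\|^2-\frac{(\mathbf 1^Tz)^2}{n}\ge\frac{(L+1)^2}{2}\|U^T(x-\alpha)\|^2 .$$

Call a group *missed* if $u_g^T\alpha\le\eta/2$. Each missed group contributes at least $(L+1)/(8J)$ to the right side. Call a group *heavy* if $\sum_{i\in g}\alpha_i^2>1/\mu$. At most $\mu-1$ groups are heavy.

Put $\theta_j=\eta/(4\sqrt{t_j})$. A group that is neither missed nor heavy contains an index $i$ with

$$\varepsilon\alpha_i\in(\theta_j,Q\theta_j]. \tag{8}$$

Indeed, otherwise $\varepsilon\alpha_i\le\theta_j+\alpha_i^2/(Q\theta_j)$ throughout the group. This would give $u_g^T\alpha\le\eta/4+4/(\mu Q\eta)\le\eta/2$ by (7).

Since $\theta_j=Q\theta_{j+1}$, the $J$ ranges for $\alpha_i$ in (8) are disjoint. Hence at least $J-s-\mu+1$ groups are missed. We now choose the parameters so that at least $\mu$ groups are missed. In both cases below, $L+1=\lfloor\mu Q/(16J)\rfloor$.

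*Case $s\le\ln\beta$.* Take $\mu=1$, $J=2\lceil s/2\rceil$ and $Q=\lfloor\beta\rfloor$. For odd $s$, at least one group is missed. For even $s$, the value $v$ of $\alpha$ on the largest sub-cluster satisfies

$$v^2\le s/n\le s/Q^s\le\theta_{J/2}^2,$$

where the last step uses (7). This value lies in none of the ranges (8), so again a group is missed.

*Case $s>\ln\beta$.* Take $\mu=\lceil s/\ln\beta\rceil$ and $Q=\lfloor n^{1/(s+2\mu)}\rfloor$. Let $J$ be the even member of $\{s+2\mu-1,s+2\mu\}$. At least $\mu$ groups are missed. Also $n^{1/(s+2\mu)}\ge\beta^{1-2\mu/s}\ge e^{-4}\beta$.

In both cases $Q\ge c\beta$ and $J/\mu\le3\min\{s,\ln\beta\}$. If $L\ge1$, then (7) holds, and

$$F_1\ge\frac{\mu(L+1)}{8J}\ge\frac{Q\mu^2}{256J^2}.$$

If $L<1$, then $Q\mu^2/J^2<32$, so a constant lower bound suffices. Theorem 4.1 supplies it, since $\ln(n/s)\ge s/2$. ∎

### 4.2 The value for $s$

Combining Corollary 3.1 with Theorems 4.1 and 4.2 answers our question.

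**Corollary 4.1** *With constants depending only on $\kappa$, and on $s$ in the first line,*

$$\mathcal E(n,s)=\begin{cases}\Theta(n^{1/s})&\text{for fixed }s\text{ and }n\to\infty,\\[2pt] \Theta\big((\ln(n/s)/s)^2\big)&\text{for }\ln n\le s\le n/16.\end{cases}$$

*The error $\mathcal E(n,s)$ stays bounded if and only if $s=\Omega(\log n)$. For large $n$ and $1/n\le\epsilon\le1$, the least $s$ with $\mathcal E(n,s)\le\epsilon$ is $\Theta(\epsilon^{-1/2}\log n)$.*

## 5 Comparison between different ways of reducing a class

Neither K-Means nor point selection attains these bounds.

**Proposition 5.1** *For each of the following statements there is a data set with $\kappa\le48$ on which it holds.*

1. *If $n=2st$ for an integer $t\ge3$, globally optimal K-Means sub-clusters give $F_1>n/(8s)$.*
2. *If $n$ is even and $s\le n/4$, every $\tilde H_w$ made of at most $s$ weighted columns of $H_w$ per class gives $F_1\ge1/2$.*

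**Proof** For part 1, divide the indices into $s$ equal groups, and let $U$ contain their normalized indicators. Let $v$ have entries $\pm1/\sqrt n$ and sum to zero on each group. Apply Lemma 4.1 with

$$B_1=\begin{bmatrix}I\\ \sqrt t\,U^T\\ \sqrt{t/4}\,v^T\end{bmatrix}\Gamma,\qquad x=\frac{v}{\sqrt{1+t/4}} .$$

The centered Gram matrix of the first class has eigenvalue $1+t$ on the centered vectors that are constant on groups. It has eigenvalue $2+t/2$ on $v$, and its other eigenvalues are at most $1$.

K-Means maximizes the trace of this matrix on the centered vectors that are constant on sub-clusters [15], a space of dimension at most $s-1$. Since $1+t>2+t/2$, the given groups are the unique optimum. For these groups $\alpha=0$, so $F_1=1+t/4$.

For part 2, take $B_1=\Gamma$, and let $x$ have equally many entries $1/\sqrt n$ and $-1/\sqrt n$. The projection argument of Lemma 2.1 applies with $V$ the space of vectors supported on the selected points. It gives

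$$F_1=\min_z\sum_{i\text{ not selected}}(x_i-z)^2 .$$

At least $n/4$ disjoint pairs of opposite sign remain, and each contributes at least $2/n$. ∎

| Representatives of each class | Worst-case $F_1$ |
|---|---|
| $s$ optimal K-Means centroids, with $2s\mid n$ | at least $n/(8s)$ |
| $s$ selected and weighted points, with $n$ even | at least $1/2$ |
| $s$ centroids from Section 3 | $O((\ln(n/s)/s)^2)$ |
| $s$ centroids of any sub-clustering | $\Omega((\ln(n/s)/s)^2)$ |

Table 1: Two classes, fixed $\kappa\ge48$, and $\ln n\le s\le n/16$.

## 6 Conclusions

For two classes and bounded $\kappa$, the approximation algorithm of [14] needs $\Theta(\log n)$ sub-clusters per class to reach any fixed accuracy. With a fixed number $s$ of sub-clusters, its best worst-case error has order exactly $n^{1/s}$. The optimal orders are attained by grouping points according to their coefficients in the discriminant vector.

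Some questions remain open. For $1\ll s\ll\log n$, our bounds differ by the factor $\min\{s,(\ln n)/s\}^2$, which is at most $\ln n$. We have not optimized the dependence on $\kappa$. For $k>2$, we do not know whether a single sub-clustering of polylogarithmic size can serve all directions. Finally, our results concern the size of the reduced problem. Algorithm 1 uses the full data, and for Theorem 3.2 also the exact solution, so we claim no saving in running time.
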